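# Divergence-kernel method for scores of non-Markovian Itô processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a pathwise formula for the score of an Itô process whose diffusion matrix is invertible and is itself an Itô process. The process need not be Markovian, and its coefficients need not be differentiable in the state or in the noise. The covector in the formula has moments of all orders, with bounds that do not grow in time. This extends Ni's divergence-kernel theorem from smooth SDEs to path-dependent, controlled and partially observed systems. We also give (1) formulas for higher derivatives of the density, (2) formulas for marginal scores of large systems, and (3) two counterexamples that delimit the result.

**MSC.** 60H07, 60H10, 60H30, 65C05.

**Keywords.** Score function, Itô process, integration by parts, divergence-kernel method.

## 1. Introduction

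### 1.1. Main results

For the SDE $dx=F(x)dt+\sigma(x)dB$, Ni [1] writes the score as $\mathbb E[\nu_T\mid x_T]$, where the covector $\nu_T$ is computed on one sample path. The first version of that theorem is formal. The revision of December 2026 proves it for scalar $\sigma$ bounded away from zero and coefficients in $C_b^4$. The formula requires a closed equation for $x$, and differentiates that equation twice. We show that no such equation is needed.

**Theorem 1** (divergence-kernel score formula for Itô processes). *Let $x_t\in\mathbb R^M$ have any initial law and satisfy*
$$dx_t=F_t\,dt+\sigma_t\,dB_t,\qquad a_t:=\sigma_t\sigma_t^T,\qquad da_t=\mu_t\,dt+\kappa_t\,dB_t. \tag{1}$$
*Suppose that the processes $F,\sigma,a^{-1},\mu,\kappa$ are bounded, or more generally satisfy Assumption A. Given $T$, let $g_t$ be the Gaussian density with mean $x_t$ and covariance $(T-t)a_t$. Let $w_t\in[0,9]$ be the weight (9), let $\varphi_t$ be the corrected kernel (13), and let $\mathsf D\varphi_t$ be its Itô drift. Then, for almost every $T>0$, the covector*
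$$\nu_T=w_0\frac{\nabla\varphi_0}{g_0}(x_T)+\lim_{s\uparrow T}\int_0^s w_t\frac{\nabla\mathsf D\varphi_t}{g_t}(x_T)\,dt \tag{2}$$
*exists in every $L^p$, $p<\infty$, the law of $x_T$ has a density $h_T\in W^{1,1}(\mathbb R^M)$, and*
$$\nabla\log h_T(x_T)=\mathbb E[\nu_T\mid x_T].$$
*Moreover:*

*(a) For $p\ge2$ we have $\|\nu_T\|_p\le C_pT^{-1/2}+m_p(T)$, where $\sup_{n\ge0}\int_n^{n+1}m_p(T)^p\,dT<\infty$.*

*(b) Let $c_t=d\langle a,x\rangle_t/dt$. If $(F,c)$ is stationary, or is uniformly Hölder continuous in time with values in $L^2$, then the conclusions hold for every $T>0$ and $m_p$ is bounded.*

All terms in (2) are explicit in the path and in the values of the coefficients along it. The theorem improves on [1] in three ways.

1. The coefficients may depend on the past, on controls, or on hidden variables, in a merely measurable way.
2. All moments of $\nu_T$ are controlled over long times. In the bounded case, the constants in (a) depend only on $M$, $p$ and the bound. They involve no Lyapunov exponent and no hidden dimension.
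3. For SDEs, it allows matrix noise and polynomially growing coefficients, and it uses no derivative of the drift.

Three further results accompany it.

- Theorem 8 gives formulas for $\nabla^nh_T/h_T$.
- Corollary 9 gives the score of a few coordinates of a large SDE, whose other coordinates may be free of noise.
- Propositions 10 and 11 show that "almost every $T$" cannot be dropped, and that the Itô property of $a$ cannot be replaced by pathwise $\frac12$-Hölder continuity.

### 1.2. Literature review

Integration by parts in the terminal variable was developed by Driver [2] and Wang [3], and for multiplicative noise in [4]. Recent Malliavin score formulas are surveyed in [5]. Sun et al. [6] estimate scores by applying the Bismut–Elworthy–Li formula to an auxiliary diffusion. Ni [7] extends [1] to linear responses. These formulas differentiate the dynamics. The Malliavin calculus also treats path-dependent equations [8], provided that the coefficients are smooth functionals of the path.

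With rough drifts, the score is known to be square integrable in time and space for additive noise [9], and for a diffusion matrix that is a Lipschitz function of the current state [10]. Pointwise bounds on $\nabla h_T$ for Markov SDEs with Hölder $F$ and $\nabla\sigma$ are in [11]. These results do not cover a diffusion matrix that depends on the past.

For general Itô processes, Fournier and Printems [12] obtain densities by freezing the coefficients shortly before $T$. This method was developed in [13, 14]. It gives Besov or Sobolev bounds on $h_T$ rather than bounds on the ratio $\nabla h_T/h_T$. Under our hypotheses, freezing alone stops short of one full derivative. We know of no earlier result that gives even the existence of the score in the generality of Theorem 1.

Several ingredients of our proof are borrowed. The Itô expansion of a Gaussian kernel is a parametrix step, used with random variance by Alòs [15]. The exponential factor in $w_t$ is modelled on the likelihood ratios of guided bridges [16, 17]. The correction of the kernel is of Edgeworth type, as in martingale expansions [18]. We also use a Littlewood–Paley theorem from [19].

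The new steps are Lemma 4 and Section 4.2. The former constructs a bounded weight under which $x_T$ is exactly Gaussian on a central region. The latter uses a filter in time to make the borderline integral (2) converge.

### 1.3. Structure of paper

Section 2 fixes the notation. Section 3 treats the single step from a time $t$ to $T$ and constructs $w_t$. Section 4 integrates over $t$ and proves Theorems 1 and 8. Section 5 contains applications and counterexamples.

## 2. Notations and assumptions

The filtration $(\mathcal F_t)$ satisfies the usual conditions, and all coefficients are progressively measurable. The noise $B=(B^l)$ is a finite or countable family of independent $(\mathcal F_t)$-Brownian motions. We write $|\cdot|$ for the Hilbert–Schmidt norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

The gradient $\nabla$ acts on a variable $y\in\mathbb R^M$, and $f:\nabla^j$ is the contraction of $\nabla^j$ with a $j$-tensor $f$. For an Itô process $Y$ we write
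$$dY=\mathsf DY\,dt+\sum_l\mathsf N_lY\,dB^l.$$
When $Y$ is a smooth function of $y$ and of other Itô processes, $\mathsf DY$ and $\mathsf NY$ are the expressions given by Itô's formula. They are smooth in $y$, and $\mathsf D,\mathsf N$ commute with $\nabla$. Set
$$c:=\sum_l\kappa_l\otimes\sigma_l,\qquad v:=\sum_l\kappa_l\otimes\kappa_l.$$

**Assumption A.** The matrix $a_t$ is invertible, and there is an Itô process $\rho\ge1$, with $d\rho=\beta\,dt+\gamma\cdot dB$, such that
$$|F|,\ |\sigma|,\ |a^{-1}|,\ |\mu|,\ |\kappa|\le\rho,\qquad \beta\le\rho^2,\qquad|\gamma|\le\rho^2,$$
and $\sup_t\|\rho_t+|\beta_t|\|_p<\infty$ for every $p<\infty$.

In the bounded case we take $\rho$ constant. Constants $C$ may depend on $M$, on the exponents involved and on the assumed moment bounds, but never on $T$.

Fix $T>0$. For $0\le t<T$, write
$$u=u_t:=T-t,\qquad z_t(y):=(ua_t)^{-1/2}(y-x_t),\qquad\Lambda_t(y):=\rho_t+|z_t(y)|^2.$$
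Thus $g_t=\det(2\pi ua_t)^{-1/2}e^{-|z_t|^2/2}$. The eigenvalues of $a$ lie in $[\rho^{-1},\rho^2]$, so
$$|\nabla^jg|\le Cu^{-j/2}\Lambda^jg,\qquad\int\Lambda^Ng\,dy\le C\rho^N,\qquad\Lambda^Ng\le C\rho^{N+M/2}u^{-M/2}, \tag{3}$$
with $C$ depending only on $M,j,N$. For $u\le1$, the Burkholder–Davis–Gundy (BDG) inequality gives
$$\Big\|\sup_{t\le r\le T}\big(|x_T-x_r|+|a_r-a_t|\big)\Big\|_p\le Cu^{1/2},\qquad\Big\|\sup_{t\le r\le T}\rho_r\Big\|_p+\|\Lambda_t(x_T)\|_p\le C. \tag{4}$$

**Definition.** A random field $\psi_t(y)$ has *order* $r$, written $\psi\in\mathcal O(r)$, if for each $j\ge0$
$$|\nabla^j\psi_t|\le u^{r-j/2}K_t\Lambda_t^Ng_t\qquad(0<u\le1)$$
for some $N$ and some process $K$ with $\sup_t\|K_t\|_p\le C_p$ for all $p$.

By (3) and (4), such a field satisfies
$$\Big\|\frac{\psi_t}{g_t}(x_T)\Big\|_p+\Big\|\int|\psi_t|\,dy\Big\|_p+u^{M/2}\Big\|\sup_y|\psi_t|\Big\|_p\le Cu^r. \tag{5}$$

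## 3. One-step results

### 3.1. Kernel and schedule

Let $\delta=1/48$. For each $y$, define the kernel $k$, the schedule $\alpha$ and the ratio $Z$ by
$$k_t:=g_te^{-u^\delta\rho_t},\qquad\alpha_t:=\frac{\mathsf Dk_t}{k_t},\qquad Z_{t,s}:=\frac{k_s}{k_t}\exp\Big(-\int_t^s\alpha_r\,dr\Big). \tag{6}$$
By the product rule, $s\mapsto Z_{t,s}(y)$ is a continuous local martingale on $[t,T)$ that starts at 1.

**Lemma 2** (drift of the kernel). *We have*
$$\begin{aligned}\mathsf Dg&=-F:\nabla g-\tfrac u2\,c:\nabla^3g+\tfrac u2\,\mu:\nabla^2g+\tfrac{u^2}8\,v:\nabla^4g,\\ \mathsf N_lg&=-\sigma_l:\nabla g+\tfrac u2\,\kappa_l:\nabla^2g.\end{aligned} \tag{7}$$
*Both fields have order $-\frac12$. For $u\le1$ and a constant $C_0=C_0(M)$,*
$$-C_0u^{-1/2}\Lambda^6\le\alpha\le C_0u^{-1/2}\Lambda^6+u^{\delta-1}\rho+|\beta|. \tag{8}$$

*Proof.* As a function of $(t,x,a)$, the Gaussian satisfies $\partial_tg=-\frac12a:\nabla^2g$, $\partial_xg=-\nabla g$ and $\partial_ag=\frac u2\nabla^2g$. In Itô's formula the time derivative cancels the term coming from $d\langle x\rangle$, which leaves (7). Next,
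$$\alpha=\frac{\mathsf Dg}g+\delta u^{\delta-1}\rho-u^\delta\beta+\tfrac12u^{2\delta}|\gamma|^2-u^\delta\gamma\cdot\frac{\mathsf Ng}g.$$
By (3), $|\mathsf Dg|\le Cu^{-1/2}\Lambda^6g$ and $|\mathsf Ng|\le Cu^{-1/2}\Lambda^3g$. Together with $\beta\le\rho^2$ and $|\gamma|\le\rho^2$, this gives (8). ∎

### 3.2. Confinement

The schedule is unbounded below, so $\exp(-\int\alpha)$ could be very large. We show that it stays bounded as long as $Z$ has not become small.

**Lemma 3** (confinement). *There are $C_1$ and $\tau\in(0,\frac12]$, depending only on $M$, with the following property. Let $t\le s<T$, $u_t\le\tau$ and $\Lambda_t(y)\le u_t^{-\delta}$. If $Z_{t,r}(y)\ge u_t^2$ for all $r\in[t,s]$, then*
$$\Lambda_s(y)\le C_1u_s^{-2\delta},\qquad\int_t^s\alpha_r^-(y)\,dr\le C_1u_t^{1/4}\le\tfrac12.$$

*Proof.* Constants in this proof depend only on $M$. Take $r\in[t,s]$ such that $\int_t^r\alpha^-\le1$. Then $k_r\ge u_t^2k_t/e$ by (6). We have
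$$-\log k=\tfrac12|z|^2+u^\delta\rho+\tfrac12\log\det(2\pi ua).$$
At time $t$ this is at most $\Lambda_t+\frac M2\log(2\pi\Lambda_t^2)\le Cu_t^{-\delta}$. Hence $-\log k_r\le Cu_r^{-\delta}$.

On the other hand, $\frac M2\log(\rho/u)\le\frac12u^\delta\rho+Cu^{-\delta}$, so
$$-\log k_r\ge\tfrac12|z_r|^2+u_r^\delta\rho_r-\tfrac M2\log(\rho_r/u_r)\ge\tfrac12u_r^\delta\Lambda_r-Cu_r^{-\delta}.$$
Therefore $\Lambda_r\le Cu_r^{-2\delta}$, and (8) gives $\alpha_r^-\le Cu_r^{-1/2-12\delta}=Cu_r^{-3/4}$.

The same bound holds at all earlier times in $[t,r]$, so $\int_t^r\alpha^-\le C_1u_t^{1/4}$. Choose $\tau$ with $C_1\tau^{1/4}\le\frac12$. By continuity the integral never reaches 1, and we may take $r=s$. ∎

### 3.3. Reweighting formula

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. Define
$$U_t:=\{y:\Lambda_t(y)\le(\tau/u)^\delta\},\qquad\chi_t:=\chi\big((u/\tau)^\delta\Lambda_t\big),\qquad I_t:=\inf_{t\le r<T}Z_{t,r}(x_T).$$
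If $u>\tau$, then $U_t$ is empty and we set $w_t=0$. Otherwise we set
$$w_t:=\frac1{1-u}\exp\Big(u^\delta\rho_t-\int_t^T\alpha_r(x_T)\,dr\Big)\,\mathbf 1\{x_T\in U_t,\ I_t>u\}. \tag{9}$$

**Lemma 4** (one-step reweighting formula). *The integral in (9) converges absolutely a.s., $0\le w_t\le9$, and $\|w_t-1\|_p\le Cu^{\delta/p}$. Let $f$ be an $\mathcal F_t$-measurable random continuous function that vanishes outside $U_t$, with $\mathbb E\int|f|g_t\,dy<\infty$. Then*
$$\mathbb E[w_tf(x_T)]=\mathbb E\int fg_t\,dy.$$

*Proof.* We may assume that $u_t\le\tau$.

*Step 1: pathwise limits.* Put $L_r=\log(1/u_r)$. Apply (4) with $p=8$ and the Borel–Cantelli lemma along $u=2^{-n}$. Almost surely,
$$|x_T-x_r|\le C_\omega u_r^{1/2}L_r^{1/4}\qquad(t\le r<T).$$
Fix $\xi\in\mathbb R^M$ and let $y_s:=x_s+(u_sa_s)^{1/2}\xi$, so that $y_T=x_T$. The function $u^{1/2}\log^{1/4}(1/u)$ increases on $(0,\frac12]$, and $\rho$ has continuous paths. Hence
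$$|z_r(y_s)|^2\le C_{\omega,\xi}L_r^{1/2}\qquad(t\le r\le s\le T,\ r<T).$$
By (8), $|\alpha_r(y_s)|$ is bounded by an integrable function of $r$, uniformly in $s\ge r$. This proves absolute convergence in (9). By dominated convergence,
$$\int_t^s|\alpha_r(y_s)-\alpha_r(x_T)|\,dr\to0\qquad(s\uparrow T).$$
The same bounds give $\log Z_{t,r}(y_s)\ge\frac M2L_r-C_{\omega,\xi}L_r^{1/2}$, which tends to infinity as $r\uparrow T$. Since $Z_{t,t}=1$, all the infima in $r$ are attained in one compact subinterval of $[t,T)$. On that interval $Z_{t,r}(y_s)\to Z_{t,r}(x_T)$ uniformly. Thus $\min_{t\le r\le s}Z_{t,r}(y_s)\to I_t$.

*Step 2: optional stopping.* By linearity and monotone convergence, assume that $f$ is nonnegative and bounded. Fix $\theta\in(u_t^2,1)$, and let $\zeta(y)$ be the first time at which $Z_{t,\cdot}(y)$ reaches $\theta$.

On the event $\{y\in U_t\}$, Lemma 3 and (3) bound $Z_{t,\cdot\wedge\zeta}(y)$ by a constant on each interval $[t,s]$ with $s<T$. On this event, therefore,
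$$\mathbb E\big[(Z_{t,s}(y)-\theta)\mathbf 1_{s<\zeta(y)}\mid\mathcal F_t\big]=1-\theta.$$
Multiply by $fg_t$ and integrate:
$$(1-\theta)\,\mathbb E\int fg_t\,dy=\mathbb E\int fg_tZ_{t,s}\mathbf 1_{s<\zeta}\,dy-\theta\,\mathbb E\int fg_t\mathbf 1_{s<\zeta}\,dy. \tag{10}$$

*Step 3: the limit $s\uparrow T$.* If $y\in U_t$ and $s<\zeta(y)$, then Lemma 3 gives $|y-x_s|^2\le u_s\Lambda_s^3\le Cu_s^{1-6\delta}$. So the last integrand in (10) tends to zero for $y\ne x_T$, and the last term vanishes in the limit.

In the other term, write
$$g_tZ_{t,s}=g_s\exp\Big(u_t^\delta\rho_t-u_s^\delta\rho_s-\int_t^s\alpha_r\,dr\Big),$$
and substitute $y=y_s$. Then $g_s\,dy$ becomes the standard Gaussian law of $\xi$. By Lemma 3, the exponential is at most $e^{3/2}$ wherever the integrand is nonzero. If $\mathbb P(I_t=\theta)=0$, Step 1 and bounded convergence yield
$$(1-\theta)\,\mathbb E\int fg_t\,dy=\mathbb E\Big[f(x_T)\exp\Big(u_t^\delta\rho_t-\int_t^T\alpha_r(x_T)\,dr\Big)\mathbf 1_{I_t>\theta}\Big].$$
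This excludes only countably many $\theta$. The left side is continuous in $\theta$ and the right side is monotone, so equality holds for every $\theta\in(u_t^2,1)$. Taking $\theta=u_t$ proves the formula.

*Step 4: size of the weight.* Where $w_t>0$, we have $u^\delta\rho_t\le1$, and Lemma 3 gives
$$w_t\le(1-u)^{-1}\exp\big(u^\delta\rho_t+C_1u^{1/4}\big).$$
Hence $w_t\le2e^{3/2}<9$ and $(w_t-1)^+\le Cu^\delta\rho_t$. Now take $f=\chi_t$ and use $1-\chi_t\le2(u/\tau)^\delta\Lambda_t$ to get
$$\mathbb Ew_t\ge\mathbb E\int\chi_tg_t\,dy\ge1-Cu^\delta.$$
So $\mathbb E|w_t-1|=2\mathbb E(w_t-1)^+-\mathbb E(w_t-1)\le Cu^\delta$. Since $w_t$ is bounded, the $L^p$ estimate follows. ∎

## 4. Continuous-time results

### 4.1. Formula for a general corrected kernel

Call $G$ a *correction* of $g$ if $G-g$ is a finite sum of terms $f_t:\nabla^jg_t$ with Itô coefficients $f$, and
$$G-g\in\mathcal O(\tfrac12),\qquad\mathsf DG,\ \mathsf NG\in\mathcal O(-\tfrac12).$$
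Given $G$, let $\varphi_t:=\chi_tG_t$. For $n\ge1$ and $s<T$, define
$$\nu^{n,s}:=w_0\frac{\nabla^n\varphi_0}{g_0}(x_T)+\int_0^sw_t\frac{\nabla^n\mathsf D\varphi_t}{g_t}(x_T)\,dt. \tag{11}$$

**Lemma 5** (integration by parts).

*(i) The fields $\varphi-G$, $\mathsf D\varphi-\mathsf DG$ and $\mathsf N\varphi-\mathsf NG$ have order $r$ for every $r$.*

*(ii) If $\nu^{n,s}\to\nu^n$ in $L^1$ as $s\uparrow T$, then for all $\Phi\in C_c^\infty$,*
$$\mathbb E[\nabla^n\Phi(x_T)]=(-1)^n\,\mathbb E[\Phi(x_T)\nu^n].$$
*When $n=1$, it follows that $h_T\in W^{1,1}$ exists and $\nabla\log h_T(x_T)=\mathbb E[\nu^1\mid x_T]$.*

*(iii) If $\mathsf DG\in\mathcal O(\frac{n-1}2)$, then the limit exists in every $L^p$, and $\|\nu^n\|_p\le C(1+T^{-n/2})$.*

*Proof.* (i) Write $|z|^2=u^{-1}(y-x)^Ta^{-1}(y-x)$ and apply Itô's formula. The fields $\chi_t,\mathsf D\chi_t,\mathsf N\chi_t$ and their spatial derivatives are bounded by polynomials in $u^{-1}$, $\Lambda$ and $|\beta|$. So each of the three differences has some order. They vanish where $(u/\tau)^\delta\Lambda<\frac12$. Elsewhere $1\le Cu\Lambda^{1/\delta}$, and multiplying by powers of this inequality raises the order arbitrarily.

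(ii) The fields $\varphi_t,\mathsf D\varphi_t,\mathsf N\varphi_t$ vanish outside $U_t$, and in particular for $u>\tau$. By (i) and (5), the stochastic integral in $d\varphi_t(y)$ is a square integrable martingale on $[0,s]$. Thus
$$\mathbb E\varphi_s(y)=\mathbb E\varphi_0(y)+\int_0^s\mathbb E\,\mathsf D\varphi_t(y)\,dt.$$
Multiply by $\nabla^n\Phi$ and integrate by parts in $y$ on the right. Apply Lemma 4 with $f=\Phi\nabla^n\varphi_0/g_0$ and with $f=\Phi\nabla^n\mathsf D\varphi_t/g_t$. Estimate (5) justifies Fubini's theorem, and we obtain
$$\mathbb E\int\varphi_s\nabla^n\Phi\,dy=(-1)^n\,\mathbb E[\Phi(x_T)\nu^{n,s}].$$
We have $\varphi-g\in\mathcal O(\frac12)$, and $g_s\,dy$ converges weakly to $\delta_{x_T}$ a.s. So the left side tends to $\mathbb E\nabla^n\Phi(x_T)$.

For $n=1$, the distributional gradient of the law of $x_T$ is the finite measure $\mathbb E[\nu^1\mid x_T=y]\,\mathbb P(x_T\in dy)$. A finite measure whose gradient is a finite measure has a density [20, Lemma 2.1.1]. The last claim follows.

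(iii) By (i), $\nabla^n\mathsf D\varphi\in\mathcal O(-\frac12)$ and $\nabla^n\varphi\in\mathcal O(-\frac n2)$. Use (5) and $w_t\le9\cdot\mathbf 1_{u\le\tau}$. ∎

*Remark.* To see the link with [1], drop the indicator and the factor $1-u$ from (9), and put $k$ in place of $\varphi$. Then (2) is formally the terminal value of
$$d\nu=(\nabla\alpha-\alpha\nu+\alpha\nabla\log k)\,dt,$$
evaluated at $y=x_T$. The three terms correspond to $-\nabla\operatorname{div}F\,dt$, $-\alpha\nu\,dt$ and $-\alpha\sigma^{-1}dB$ in Ni's equation. The proofs do not use this analogy.

### 4.2. Divergence-kernel formula

With $G=g$, the terms $F$ and $c$ in (7) give the integrand of (11) the size $1/u$ when $n=1$. We correct $g$ so that these coefficients are replaced by their oscillations at time scale $u$.

Extend $F$ and $c$ by zero to negative times. For $f=F$, $c$ or $(F,c)$, define the adapted averages
$$\begin{gathered}\bar F_t:=\int_0^1(3-4r)F_{T-u/r}\,dr,\qquad\bar c_t:=\int_0^1(2-3r)c_{T-u/r}\,dr,\\ \tilde f_t:=\int_0^1(12r-6)f_{T-u/r}\,dr.\end{gathered} \tag{12}$$
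The kernel in Theorem 1 is
$$G:=g-u\bar F:\nabla g-\tfrac{u^2}2\,\bar c:\nabla^3g,\qquad\varphi_t:=\chi_tG_t. \tag{13}$$
The substitution $\theta=u/r$ gives
$$u\bar F_t=\int_u^\infty\Big(\frac{3u^2}{\theta^2}-\frac{4u^3}{\theta^3}\Big)F_{T-\theta}\,d\theta,\qquad u^2\bar c_t=\int_u^\infty\Big(\frac{2u^3}{\theta^2}-\frac{3u^4}{\theta^3}\Big)c_{T-\theta}\,d\theta.$$
These are locally absolutely continuous in $t<T$, with derivatives $\tilde F-F$ and $u(\tilde c-c)$. By (7), $G$ is therefore a correction of $g$, and
$$\mathsf DG+\tilde F:\nabla g+\tfrac u2\,\tilde c:\nabla^3g\in\mathcal O(0). \tag{14}$$
Indeed, what remains consists of the $\mu$ and $v$ terms of (7) and of $-(u\bar F:\nabla+\frac{u^2}2\bar c:\nabla^3)\mathsf Dg$.

The next two lemmas control the singular part of (14).

**Lemma 6** (singular integral along a path). *Let $W$ be an $M$-dimensional $(\mathcal F_t)$-Brownian motion, and let $\xi_t=u^{-1/2}(W_T-W_t)$. Let $Q_t$ be polynomials of degree at most 4 with mean zero under the standard Gaussian law. Suppose that their coefficients are progressive and bounded by a progressive process $\lambda_t$ with bounded moments of all orders. Then, for $p\ge2$ and $0\le t_1<t_2<T$,*
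$$\Big\|\int_{t_1}^{t_2}Q_t(\xi_t)\frac{dt}u\Big\|_p\le C\|A^{1/2}\|_{2p-2},\qquad A:=\int_{t_1}^{t_2}\lambda_t^2\,\frac{dt}u.$$

*Proof.* Set $Q_t=0$ and $\lambda_t=0$ outside $[t_1,t_2]$. Let
$$\Theta_t:=\sup_{t\le r\le T}\big(1+u_t^{-1/2}|W_r-W_t|\big)^6.$$
This variable is independent of $\mathcal F_t$, has all moments, and has a law that does not depend on $t$. Itô's formula for the heat extension of $Q_t$ gives
$$Q_t(\xi_t)=u_t^{-1/2}\int_t^TY_{t,r}\cdot dW_r,\qquad Y_{t,r}:=\mathbb E[\nabla Q_t(\xi_t)\mid\mathcal F_r],\qquad|Y_{t,r}|^2\le C\lambda_t^2\Theta_t.$$
By the stochastic Fubini theorem, the integral in the lemma is a stochastic integral against $W$. Since $\int_0^ru_t^{-3/2}dt\le2u_r^{-1/2}$, the Cauchy–Schwarz inequality bounds its quadratic variation:
$$\int_0^T\Big|\int_0^ru_t^{-3/2}Y_{t,r}\,dt\Big|^2dr\le C\int_0^Tu_r^{-1/2}\int_0^ru_t^{-3/2}\lambda_t^2\Theta_t\,dt\,dr\le C\int_0^T\Theta_t\lambda_t^2\,\frac{dt}u.$$
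Hölder's inequality in $t$ and then the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\int\Theta\lambda^2\frac{dt}u\Big)^{p/2}\le(\mathbb EA^{p-1})^{1/2}\Big(\mathbb E\int\Theta^p\lambda^2\frac{dt}u\Big)^{1/2}=C\,(\mathbb EA^{p-1}\,\mathbb EA)^{1/2}.$$
The equality uses the independence of $\Theta_t$ and $\lambda_t$. The right side is at most $C\|A\|_{p-1}^{p/2}$, and BDG completes the proof. ∎

**Lemma 7** (square function). *For $f=(F,c)$, let*
$$S_T:=\Big(\int_0^{T\wedge1}|\tilde f_{T-u}|^2\,\frac{du}u\Big)^{1/2}.$$
*For every $p\ge2$, we have $\sup_n\int_n^{n+1}\mathbb ES_T^p\,dT<\infty$. Under either condition of Theorem 1(b), $\sup_T\|S_T\|_p<\infty$.*

*Proof.* We have $\tilde f_{T-u}=(\Psi_u*f)(T)$, where
$$\Psi(\theta)=(12\theta^{-3}-6\theta^{-2})\mathbf 1_{\theta>1},\qquad\Psi_u=u^{-1}\Psi(\cdot/u).$$
This kernel satisfies
$$\int\Psi=0,\qquad|\Psi(\theta)|\le C(1+|\theta|)^{-2},\qquad\int|\Psi(\theta+\eta)-\Psi(\theta)|\,d\theta\le C|\eta|.$$
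For a kernel with these properties, the theorem of Benedek, Calderón and Panzone [19] states that $f\mapsto(\int_0^\infty|\Psi_u*f|^2\,du/u)^{1/2}$ is bounded on $L^p(\mathbb R)$ for $1<p<\infty$.

We also need to cut off the remote past. Values of $f$ before time $T-\ell$ enter (12) only through $r<u/\ell$, so they contribute at most $Cu/\ell$ in $L^p(\mathbb P)$. By Minkowski's inequality, deleting them changes $(\int_0^\ell|\tilde f_{T-u}|^2\,du/u)^{1/2}$ by at most $C$ in $L^p(\mathbb P)$, uniformly in $\ell$.

For $T\in[n,n+1]$ we may thus replace $f$ by $f\mathbf 1_{[n-1,n+1]}$. Applying [19] to each path and taking expectations proves the first claim.

If $f$ is stationary, cut off with $\ell=T\wedge1$ and shift time. This gives $\|S_T\|_p\le\|S_{T'}\|_p+C$ for every $T'\in[1,2]$, and we average over $T'$.

If $f$ is Hölder in $L^2$, interpolation with higher moments gives $\|f_t-f_s\|_p\le C|t-s|^\varepsilon$ for $s,t\ge0$ and some $\varepsilon\in(0,1)$. Since $\int_0^1(12r-6)\,dr=0$, we may subtract $f_T$ in (12). Splitting the integral at $r=u/T$ gives $\|\tilde f_{T-u}\|_p\le C(u^\varepsilon+u/T)$. Minkowski's inequality now bounds $\|S_T\|_p$. ∎

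*Proof of Theorem 1.* Fix $p\ge2$ and a time $T$ with $S_T\in L^{2p}$. Define $Q_t$ by
$$Q_t(z_t(y)):=-\frac u{g_t(y)}\,\nabla\Big(\tilde F_t:\nabla g_t+\tfrac u2\,\tilde c_t:\nabla^3g_t\Big)(y).$$
This is a vector of polynomials of degree at most 4, with coefficients bounded by $\lambda_t=C\rho_t^2|\tilde f_t|$. Its Gaussian mean is zero, because derivatives of $g_t$ integrate to zero.

By Lévy's theorem, $W=\int a^{-1/2}\sigma\,dB$ is a Brownian motion. With $\xi_t$ as in Lemma 6,
$$z_t(x_T)-\xi_t=(ua_t)^{-1/2}\Big(\int_t^TF_r\,dr+\int_t^T(a_r^{1/2}-a_t^{1/2})\,dW_r\Big).$$
We have $|a_r^{1/2}-a_t^{1/2}|\le\rho_t^{1/2}|a_r-a_t|$. So, by (4), this difference is at most $Cu^{1/2}$ in every $L^q$.

Combine this with (14), Lemma 5(i), (5) and the bound on $w_t-1$ in Lemma 4. For $u\le\tau$ we get
$$w_t\frac{\nabla\mathsf D\varphi_t}{g_t}(x_T)=\frac{Q_t(\xi_t)}u+e_t,\qquad\|e_t\|_p\le Cu^{-1/2}+Cu^{-1}\|w_t-1\|_{2p}\le Cu^{-1+\delta/(2p)}.$$
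The error is integrable up to $T$. For the main term, let $(T-\tau)^+\le t_1<t_2<T$. Lemma 6, Hölder's inequality and the bound on $\sup\rho$ in (4) give
$$\Big\|\int_{t_1}^{t_2}Q_t(\xi_t)\frac{dt}u\Big\|_p\le C\Big\|\Big(\int_{t_1}^{t_2}|\tilde f_t|^2\,\frac{dt}u\Big)^{1/2}\Big\|_{2p}.$$
The right side is at most $C\|S_T\|_{2p}$, and it tends to zero as $t_1\uparrow T$ by dominated convergence. Thus the limit in (2) exists in $L^p$. The initial term is bounded by (5), so
$$\|\nu_T\|_p\le C\big(T^{-1/2}+1+\|S_T\|_{2p}\big).$$
Lemma 5(ii) gives the density and the score formula. By Lemma 7, for almost every $T$ the variable $S_T$ lies in all $L^p$. The same lemma gives (a) and (b), with $m_p(T)=C(1+\|S_T\|_{2p})$. ∎

### 4.3. Higher derivatives

Let $\mathcal I_0$ be the class of progressive processes $f$ with $\sup_t\|f_t\|_p<\infty$ for all $p$. Let $\mathcal I_{n+1}$ consist of the Itô processes $f\in\mathcal I_0$ with $\mathsf Df,\mathsf Nf\in\mathcal I_n$. By the product rule, each $\mathcal I_n$ is closed under products and contractions of two factors. These classes involve no Malliavin derivative.

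**Theorem 8** (divergence-kernel formula of order $n$). *Suppose that Assumption A holds and that $F,\sigma,\mu,\kappa\in\mathcal I_n$, with $n\ge1$. Then, for every $T>0$, we have $h_T\in W^{n,1}$. For an explicit correction $G$, the limit $\nu^n$ of (11) satisfies*
$$\frac{\nabla^nh_T}{h_T}(x_T)=\mathbb E[\nu^n\mid x_T],\qquad\|\nu^n\|_p\le C(1+T^{-n/2}).$$

*Proof.* Call $u^mf:\nabla^jg$, with $m\ge0$ an integer, a monomial of order $m-j/2$. By (7), $\mathsf Dg$ is a sum of monomials of order at least $-\frac12$, with coefficients in $\mathcal I_n$. The product rule gives
$$\mathsf D\Big(\frac{u^{m+1}}{m+1}f:\nabla^jg\Big)=-u^mf:\nabla^jg+\frac{u^{m+1}}{m+1}\Big(\mathsf Df:\nabla^jg+f:\nabla^j\mathsf Dg+\sum_l\mathsf N_lf:\nabla^j\mathsf N_lg\Big).$$
The last group consists of monomials of order at least $m-j/2+\frac12$.

Start with $G=g$. In each round, add $\frac{u^{m+1}}{m+1}f:\nabla^jg$ to $G$ for every monomial $u^mf:\nabla^jg$ in $\mathsf DG$. After $i$ rounds, the monomials of $\mathsf DG$ have order at least $(i-1)/2$ and coefficients in $\mathcal I_{n-i}$. Every added term has order at least $\frac12$, so $G$ is a correction. Now apply Lemma 5(ii) and (iii) to derivatives of order $i$, for $i=1,\dots,n$. ∎

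### 4.4. How to use, and shortcomings

Once $x_T$ is known, one backward sweep along the stored path yields all the integrals and infima in (9). No tangent equation is solved. Since the initial law is arbitrary, the construction can be started at time $T-1$, so only the last unit of time has to be stored.

Our covector differs from Ni's even for a smooth SDE. Its schedule is prescribed by (6), and it needs a second pass over the path. The constants depend on $M$, and the values of $\delta$ and $\tau$ were chosen to keep the proof short. We have run no numerical tests and make no claim of smaller variance where [1] applies.

## 5. Examples

### 5.1. SDEs and their marginals

**Corollary 9** (score of observed coordinates). *Let $X$ solve $dX=b(X)dt+\Sigma(X)dB$ in $\mathbb R^{M'}$, $M'\ge M$, with $\sup_t\|X_t\|_p<\infty$ for all $p$. Let $x$ be its first $M$ coordinates, and let $a$ be the corresponding block of $\Sigma\Sigma^T$. Suppose that $b,\Sigma$ are Borel, that $a$ is $C^2$ and invertible, and that $b,\Sigma,a^{-1},\nabla a,\nabla^2a$ grow at most polynomially. Then Theorem 1 applies to $x$.*

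*Part (b) applies if $X$ is stationary, or if $b,\Sigma$ are Hölder with a fixed exponent on each ball, with constants polynomial in the radius.*

*Proof.* By Itô's formula, $\mu$ and $\kappa$ are polynomially bounded in $X$. Let $\rho=K(1+|X|^2)^n$. Then $|\beta|+|\gamma|\le C_n(1+|X|^2)^{n_0}\rho$, with $n_0$ independent of $n$. Taking first $n$ and then $K$ large gives Assumption A. In the Hölder case, use $\|X_t-X_s\|_p\le C|t-s|^{1/2}$ for $|t-s|\le1$. ∎

For example, consider the standard Lorenz 96 system
$$dX^i=\big((X^{i+1}-X^{i-2})X^{i-1}-X^i+8\big)dt+\sigma_i(X)\,dB^i,$$
started at a point. Let $\sigma_i\in C_b^2$, with $\inf\sigma_i>0$ for $i\le M$ only. Here $X\cdot b\le C-\frac12|X|^2$, which gives the moment bounds. So the marginal score formula holds for every $T$.

Time-dependent SDEs are also covered at every $T$. Suppose that $F(t,x)$, $\sigma(t,x)$, their spatial derivatives up to order three, $\partial_t\sigma$ and $a^{-1}$ are bounded and continuous. This includes the class treated in the revision of [1]. Write $c_t=c(t,x_t)$ and take
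$$G=g-\Big(\int_t^TF(r,x_t)\,dr\Big):\nabla g-\frac12\Big(\int_t^T(T-r)\,c(r,x_t)\,dr\Big):\nabla^3g.$$
The first bracket and its noise coefficient are $O(u)$, and its drift is $-F_t+O(u)$. The second bracket and its noise coefficient are $O(u^2)$, and its drift is $-uc_t+O(u^2)$. Hence $\mathsf DG\in\mathcal O(0)$, and Lemma 5 applies with $n=1$.

### 5.2. Two counterexamples

We take $M=1$ and $x_0=0$. By the Riemann–Lebesgue lemma, a density $h_T\in W^{1,1}$ forces $n\,\mathbb Ee^{inx_T}\to0$ as $n\to\infty$.

**Proposition 10** (exceptional times). *There is a process with $a=1$ and $|F|\le1$ such that $x_1$ has no $W^{1,1}$ density.*

*Proof.* For $j\ge1$, let $J_j=\{t:1\le4^j(1-t)\le2\}$. Set $F_t=\sin(2^jx_t)$ on $J_j$ and $F_t=0$ elsewhere. Itô's formula gives
$$\mathbb Ee^{inx_t}=e^{-n^2t/2}+in\int_0^te^{-n^2(t-s)/2}\,\mathbb E[F_se^{inx_s}]\,ds.$$
So $|\mathbb Ee^{inx_t}|\le C/|n|$ for $t\ge\frac12$. Take $n=2^j$. Since $|n\pm2^l|\ge n/2$ for $l\ne j$, we get $\mathbb E[F_se^{inx_s}]=\frac i2\mathbf 1_{J_j}(s)+O(1/n)$. Therefore
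$$n\,\mathbb Ee^{inx_1}\to-\frac12\int_1^2e^{-r/2}\,dr\ne0.\qquad∎$$

Under Assumption A, the increments of $a$ have size $|t-s|^{1/2}$. This regularity alone does not give a score.

**Proposition 11** (Hölder diffusion coefficient). *There is a process $dx=\sqrt a\,dB$, with $1\le a\le3$ and $|a_t-a_s|\le C|t-s|^{1/2}$ on every path, such that $x_T$ has no $W^{1,1}$ density for any $T>0$.*

*Proof.* Let $n_j=2^{j^2}$ and
$$A^j_t=\int_0^tn_j^2e^{-n_j^2(t-s)}\sin(n_jx_s)\,ds,\qquad a_t=2+\sum_{j\ge1}\frac{A^j_t}{n_j}.$$
This is a bounded, continuous, nonanticipative functional of the path, so the equation has a weak solution [21, Theorem IV.2.2]. We have $|A^j|\le1$ and $|\dot A^j|\le2n_j^2$. Hence $1\le a\le3$, and
$$|a_t-a_s|\le2\sum_j\min(n_j^{-1},n_j|t-s|)\le C|t-s|^{1/2}.$$

Fix $T$, put $n=n_j$, and let $b=2+\sum_{l<j}A^l/n_l\in[1,3]$. As $j\to\infty$, we have $\dot b=o(n)$ and $a-b=A^j/n+o(1/n)$, uniformly. The process $Y_t=\exp(inx_t-n^2u_tb_t/2)$ satisfies
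$$|Y_t|\le e^{-n^2u_t/2},\qquad\mathsf DY=-\tfrac{n^2}2(a-b+u\dot b)\,Y.$$
It follows that
$$n\,\mathbb Ee^{inx_T}=-\frac{n^2}2\int_0^T\mathbb E[A^j_tY_t]\,dt+o(1),\qquad\big|\mathbb E[Y_t\mid\mathcal F_s]-Y_s\big|\le\frac Cn\,e^{-n^2u_t/4}\quad(s\le t).$$
Insert the definition of $A^j$, and use $\sin(nx)e^{inx}=\frac i2(1-e^{2inx})$:
$$n\,\mathbb Ee^{inx_T}=-\frac i4\iint_{0<s<t<T}n^4e^{-n^2(t-s)}\,\mathbb E\big[(1-e^{2inx_s})e^{-n^2u_sb_s/2}\big]\,ds\,dt+o(1).$$

To treat the oscillating part, let $\varepsilon=n^{-3/2}$ and $s\ge T/2$. Replace $b_s$ by $b_{s-\varepsilon}$, and replace $x_s$ by $x_{s-\varepsilon}+\sqrt{a_{s-\varepsilon}}\,(B_s-B_{s-\varepsilon})$. Conditioning on $\mathcal F_{s-\varepsilon}$ gives
$$\big|\mathbb E\,e^{2inx_s-n^2u_sb_s/2}\big|\le Cn\varepsilon+e^{-2n^2\varepsilon}\to0.$$
In the variables $n^2u_t$ and $n^2(t-s)$, dominated convergence shows that this part contributes $o(1)$. The remaining double integral is bounded away from zero because $b\le3$. So $n\,\mathbb Ee^{inx_T}\not\to0$. ∎
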